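\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\hta}{\widehat{\theta}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}
\newtheorem{theom}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Finite-Sample Wilks Theorem for Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the effective degrees of freedom (EDoF) $\nu$ of a kernel density
estimator (KDE) act as chi-square degrees of freedom at every sample size. Our
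statistic compares the KDE with its mean, by Pearson's discrepancy where the KDE is
too low and by the deviance where it is too high. For independent and identically
distributed data, any non-negative normalized kernel fixed in advance, and any density
with $\nu<\infty$, its moment generating function is at most that of $\chi^2_\nu$ on
$[0,1/2)$. No number below $\nu$ works for all sample sizes, and no larger discrepancy
works for all kernels. Earlier bounds of this form concern the deviance of a histogram,
and need $2\nu$ degrees of freedom. For a somewhat smaller statistic we obtain a bound
in terms of the empirical EDoF, with leading constant arbitrarily close to one and no
assumption on the density. The method also gives an oracle inequality for a weighted
Akaike criterion over any finite family of kernels that peak on the diagonal and have
integrable envelopes, provided the penalty factor multiplying the integral of the
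envelope exceeds one.
\end{abstract}

\section{Introduction}

In a parametric model, the number of parameters tells us how far a fit can stray from
the truth by chance. It gives the degrees of freedom in the theorem of
\citet{wilks}, and so calibrates tests, confidence regions and information criteria.
\citet{gvt} recently proposed a counterpart for the kernel density estimator (KDE),
which they call its \emph{effective degrees of freedom} (EDoF). Our aim is to show that
their number plays the role of the degrees of freedom in Wilks' theorem, and that it
does so without asymptotics or smoothness conditions.

To fix notation, let $X,X_1,\ldots,X_n$ be independent and identically distributed
(iid) with density $f$ on $\mX$, and let $K(x,y)$ be a measurable, non-random kernel on
$\mX\times\mY$. Here $\mX$ and $\mY$ are arbitrary $\sigma$-finite measure spaces, whose
measures we write as $dx$ and $dy$. Every kernel in this paper has the following two
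properties.
\begin{itemize}
\item[K1:] {\it Normalization}. Each $K(x,\cdot)$ integrates to one.
\item[K2:] {\it Non-negativity}. $K\ge0$.
\end{itemize}
Convolution kernels in any dimension, diffusion kernels, variable bandwidth kernels and
histograms are all covered. The KDE and its mean are
\[
\hf(y)=\frac1n\sum_{i=1}^nK(X_i,y),\qquad f_K(y)=\E K(X,y),
\]
and the oracle and empirical EDoF of \citet{gvt} are
\begin{equation}\label{eq:edof}
\nu=\int\frac{\E K^2(X,y)}{f_K(y)}\,dy-1,\qquad
\hnu=\frac1n\sum_{i=1}^n\int\frac{K^2(X_i,y)}{\hf(y)}\,dy-1 .
\end{equation}
We put $0/0=0$. Almost surely each $K(X_i,\cdot)$ is concentrated on
$\{0<f_K<\infty\}$, and integrals that involve division by $f_K$ are taken over this
set.

Other counts of the parameters in a KDE were given by \citet{loader} and
\citet{mccloud}. The oracle quantity $\nu$ is also the $\chi^2$ mutual information
between the input and the output of the kernel. \citet{goldfeld} observed, for Gaussian
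kernels, that it is the mean of the Pearson statistic $n\int(\hf-f_K)^2/f_K$. Limit
laws for such statistics go back to \citet{bickel}; see \citet{fan} for the
nonparametric Wilks phenomenon and \citet{sreekumar} for smoothed divergences. These
limit laws give no guarantee at a given sample size, and their difficulties arise where
data are sparse, as in the tails of a density.

Chi-square bounds that hold for every $n$ and every density are available for the
histogram. With $m$ bins of positive probability one has $\nu=m-1$.
\citet{agrawal20} proved that the moment generating function (MGF) of the deviance is
at most that of $\chi^2_{2(m-1)}$, and \citet{guo} refined this to a polynomial bound
with the same limit. The degrees of freedom are thus doubled, and Agrawal showed by
example that the undoubled bound is false.

In this paper we show that a small change in the statistic removes the doubling, for
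every kernel. The changed statistic $T_n$ agrees to second order with both the Pearson
statistic and the deviance. Whenever $\nu<\infty$ it satisfies
\[
\E e^{uT_n}\le(1-2u)^{-\nu/2},\qquad n\ge1,\quad 0\le u<1/2,
\]
and the right side is the MGF of $\chi^2_\nu$. The inequality also characterizes its
ingredients. The EDoF is the least number for which it holds at all sample sizes, and
$T_n$ is the largest divergence statistic for which it holds for all kernels.

These oracle results occupy Section~\ref{sec:oracle}. Section~\ref{sec:empirical}
gives an empirical version, which remains valid when $\nu=\infty$. Related bounds are
discussed in Section~\ref{sec:connections}, and the histogram in
Section~\ref{sec:histogram}. Section~\ref{sec:aic} takes up the suggestion of
\citet{gvt} that generalized kernels be selected by an information criterion.
Section~\ref{sec:gauss} contains explicit calculations for the Gaussian kernel. The
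longer proofs are collected in the Appendix.

\section{Chi-Square Degrees of Freedom: Oracle Version}\label{sec:oracle}

For a measurable function $\psi:[0,\infty)\to[0,\infty)$, consider the divergence
statistic
\[
T_n(\psi)=n\int\psi\big(r(y)\big)f_K(y)\,dy,\qquad r=\hf/f_K .
\]
The choice $\psi_P(r)=(r-1)^2$ gives the Pearson statistic, and
$\psi_L(r)=2(r\log r-r+1)$ gives the deviance $2n\KL(\hf\|f_K)$, where $\KL$ is the
Kullback--Leibler divergence. We use the smaller of the two at each point:
\begin{equation}\label{eq:psistar}
\psi_*(r)=\min\{\psi_P(r),\psi_L(r)\}=
\begin{cases}(r-1)^2,&r\le1,\\ 2(r\log r-r+1),&r\ge1,\end{cases}
\qquad T_n=T_n(\psi_*).
\end{equation}
This is the convex function with $\psi_*(1)=\psi_*'(1)=0$ and
$\psi_*''(r)=2/\max(1,r)$.

Suppose that $\nu<\infty$. The functions $\xi_i=K(X_i,\cdot)/f_K-1$ are then iid
centered elements of $L^2(f_K)$, with $\E\|\xi_i\|^2=\nu$ and average $r-1$. Let
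$\Sigma$ be their covariance operator, and $\lambda_1,\lambda_2,\ldots$ its eigenvalues.
Since $\langle g,\Sigma g\rangle=\V\int K(X,y)g(y)\,dy\le\int g^2f_K$, we have
\begin{equation}\label{eq:spectrum}
0\le\lambda_j\le1,\qquad\sum_j\lambda_j=\nu .
\end{equation}
In the orthogonal polynomial basis of \citet{gvt}, the matrix of $\Sigma$ is
$\tS\tS^T$, where $\tS$ is their kernel sensitivity matrix.

The idea is to bound $e^{uT_n}$ by a product over the observations whose mean can be
computed exactly. The first lemma does the computation.

\begin{lemma}[Cycle expansion]\label{lem:cycle}
Let $B\ge0$ be measurable on $\mX^2$, with $\E B(x,X)=1$ for $f$-almost every $x$. For
iid variables with density $f$, put $b_1=\E B(X_1,X_1)$ and
$b_k=\E[B(X_1,X_2)B(X_2,X_3)\cdots B(X_k,X_1)]$. Suppose that $b_k\le1+c_k$ with
$0\le c_k<\infty$, and define $e_l$ by the formal series
$\sum_{l\ge0}e_lz^l=\exp(\sum_{k\ge1}c_kz^k/k)$. Then, for $0\le s<1$,
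\[
\E\prod_{i=1}^n\Big\{1-s+\frac sn\sum_{j=1}^nB(X_j,X_i)\Big\}
\le\sum_{l=0}^n\frac{n!}{(n-l)!\,n^l}\,e_ls^l
\le\exp\Big(\sum_{k\ge1}\frac{c_ks^k}{k}\Big).
\]
The first inequality is an equality if $b_k=1+c_k$ for all $k$.
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:cycle}.\end{proof}

The second lemma accounts for the form of $\psi_*$.

\begin{lemma}\label{lem:scalar}
For $0\le s<1$ and $r\ge0$, let $g_s(r)=r\log(1-s+sr)-s(r-1)$. Then
\[
g_s(r)\ge(s-s^2/2)\,\psi_*(r)\qquad\text{and}\qquad g_s(r)\ge(s/2)\,\psi_L(r).
\]
\end{lemma}
\begin{proof}
We have $g_s(1)=g_s'(1)=0$ and $g_s''(r)=s/z+s(1-s)/z^2$, where $z=1-s+sr$. If
$r\le1$, then $z\le1$ and $g_s''(r)\ge2s-s^2$. If $r\ge1$, then $z\ge1$ and
$rg_s''(r)=1-(1-s)^2/z^2\ge2s-s^2$. Hence $g_s''\ge(s-s^2/2)\psi_*''$, and two
integrations from $r=1$ give the first bound. The second follows from
$\log(1-s+sr)\ge s\log r$.
\end{proof}

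For small $s$, the coefficient in the first bound is nearly twice that in the second.
This is the gain that halves the degrees of freedom.

\begin{theom}[Finite-sample Wilks theorem]\label{the:wilks}
Let $f$ be any density and $K$ any kernel satisfying K1 and K2, with $\nu<\infty$. For
every $n\ge1$ and $0\le u<1/2$, with $s=1-\sqrt{1-2u}$,
\begin{equation}\label{eq:wilks}
\E e^{uT_n}\le\prod_j(1-s\lambda_j)^{-1}\le(1-2u)^{-\nu/2}.
\end{equation}
Consequently, for every $t>0$,
\begin{equation}\label{eq:tail}
\Pp\big(T_n\ge\nu+2\sqrt{\nu t}+2t\big)\le e^{-t}.
\end{equation}
The Kullback--Leibler divergence satisfies, for $0\le s<1$,
\begin{equation}\label{eq:kl}
\E\exp\{sn\KL(\hf\|f_K)\}\le\prod_j(1-s\lambda_j)^{-1}\le(1-s)^{-\nu}.
\end{equation}
\end{theom}
\begin{proof}Given in Appendix~\ref{app:wilks}.\end{proof}

Applied to a hypothesized density, \eqref{eq:tail} is a goodness-of-fit test of level
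at most $e^{-t}$ at every sample size. Its critical value depends on the density, the
kernel and the dimension only through $\nu$. The next result shows that neither $\nu$
nor $\psi_*$ can be improved.

\begin{theom}[Converse]\label{the:converse}
\mbox{}
\begin{itemize}
\item[(i)] For every $f$ and $K$ we have $\E T_n\to\nu$ as $n\to\infty$, whether or not
$\nu$ is finite. Hence a number $d\in[0,\infty)$ satisfies
$\E e^{uT_n}\le(1-2u)^{-d/2}$ for all $n$ and all $u\in[0,1/2)$ if and only if
$d\ge\nu$.
\item[(ii)] A measurable $\psi:[0,\infty)\to[0,\infty)$ satisfies
$\E e^{uT_n(\psi)}\le(1-2u)^{-\nu/2}$ for all $n$, all $u\in[0,1/2)$, and all $f$ and
$K$ with $\nu<\infty$, if and only if $\psi\le\psi_*$.
\end{itemize}
\end{theom}
\begin{proof}Given in Appendix~\ref{app:converse}.\end{proof}

To bring in the bias, it is convenient to pass to the symmetric chi-square distance
\[
\Delta^2(g_1,g_2)=\int\frac{(g_1-g_2)^2}{\max(g_1,g_2)} .
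\]
This is a metric. Indeed, for $0\le a\le b\le c$, the quantity $(c-a)/\sqrt c$ is at
least each of $(b-a)/\sqrt b$ and $(c-b)/\sqrt c$, and at most their sum. The triangle
inequality therefore holds pointwise, and Minkowski's inequality carries it to
$\Delta$. In terms of the Hellinger distance $H^2=\int(\sqrt{g_1}-\sqrt{g_2})^2$, we
have $H^2\le\Delta^2\le4H^2$. Taylor's formula gives
$\psi_*(r)\ge(r-1)^2/\max(1,r)$, so that
\begin{equation}\label{eq:metric}
n\Delta^2(\hf,f_K)\le T_n .
\end{equation}
By \eqref{eq:tail}, with probability at least $1-e^{-t}$,
\[
\Delta(\hf,f)\le\Delta(f_K,f)+\sqrt{\nu/n}+\sqrt{2t/n}.
\]
The constants are those of the usual bound for least squares in a Gaussian linear model
with $\nu$ parameters and unit error variance.

\section{Chi-Square Degrees of Freedom: Empirical Version}\label{sec:empirical}

The oracle EDoF is unknown in practice. It may also be very large, or infinite, because
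of regions that the sample is unlikely to visit. We would therefore like to replace it
by $\hnu$.

This requires a smaller statistic. An isolated observation adds about one to $\hnu$,
but its contribution to $T_n$ grows without bound as the density around it decreases.
We use instead
\begin{equation}\label{eq:U}
U_n=n\int\frac{(\hf-f_K)^2}{\max(\hf,f_K)}\cdot\frac{\hf+f_K}{2\max(\hf,f_K)}\,dy .
\end{equation}
The second factor lies between $1/2$ and $1$, and tends to $1$ as $r\to1$. Thus $U_n$
still agrees with the Pearson statistic to second order, and
\[
\tfrac12n\Delta^2(\hf,f_K)\le U_n\le n\Delta^2(\hf,f_K)\le T_n .
\]

\begin{theom}\label{the:empirical}
Let $f$ be any density and $K$ any kernel satisfying K1 and K2, with $\nu$ possibly
infinite. For every $n\ge1$ we have $\E U_n\le\E\hnu+1$, and for every
$0<\epsilon<1$,
\begin{equation}\label{eq:emp-mgf}
\E\exp\Big[\frac\epsilon8\big\{(1-\epsilon)U_n-(1+\epsilon)(\hnu+1)\big\}\Big]\le1 .
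\end{equation}
Consequently, for every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:emp-tail}
U_n\le\frac{(1+\epsilon)(\hnu+1)+8t/\epsilon}{1-\epsilon}.
\end{equation}
\end{theom}
\begin{proof}Given in Appendix~\ref{app:empirical}.\end{proof}

The right side of \eqref{eq:emp-tail} is computed from the data. The inequality
therefore defines a confidence region for $f_K$ that is valid for every density.
Section~\ref{sec:gauss} shows that the coefficient of $\hnu$ cannot be taken below one.
We have not tried to optimize the constant $8$.

\section{Connections With Other Finite-Sample Bounds}\label{sec:connections}

The closest earlier work is that of \citet{agrawal20} and \citet{guo}. For a histogram,
the polynomial in Lemma~\ref{lem:cycle} is the one they obtained by induction, and
\eqref{eq:kl} is Agrawal's bound. The device of mixing the estimate with its mean is
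theirs, as is the concavity step behind the second bound of Lemma~\ref{lem:scalar}. We
reach general kernels by counting mappings according to their cycles. This is classical
combinatorics \citep[Ch.~5]{stanley}, and tree enumeration was applied to multinomial
likelihoods by \citet{szpankowski}. A product over the same eigenvalues appears in the
bounds of \citet{han} for permutation mixtures. We are not aware of an earlier
occurrence of \eqref{eq:wilks} or Theorem~\ref{the:converse}(ii), even for histograms.

Concentration of the multinomial deviance about its mean was studied by
\citet{mardia}, \citet{bhatt} and \citet{agrawal22}. Castellan's inequality, presented
in \citet[Ch.~7]{massart}, bounds the multinomial Pearson statistic with a leading
constant near one, but only on the event that every bin frequency is relatively close
to its probability. No such event is needed here. The finite-sample Wilks theorems of
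\citet{bm} and \citet{spokoiny} concern estimators that optimize a contrast, and rest
on margin or regularity conditions. The proof of Theorem~\ref{the:empirical} uses the
entropy method \citep[Ch.~6]{blm}.

\section{Proof of Concept: the Histogram}\label{sec:histogram}

Take $m$ bins with probabilities $p_j>0$ and counts $N_j$, and let $K(x,\cdot)$ be the
uniform density on the bin that contains $x$. Then $r=N_j/(np_j)$ on bin $j$, the
operator $\Sigma$ is a projection of rank $m-1$, and
\[
T_n=\sum_{j:\,N_j\le np_j}\frac{(N_j-np_j)^2}{np_j}
+2\sum_{j:\,N_j>np_j}\Big(N_j\log\frac{N_j}{np_j}-N_j+np_j\Big).
\]
Theorem~\ref{the:wilks} bounds the MGF of this statistic by that of its limit law
$\chi^2_{m-1}$, however small the expected counts may be.

Agrawal's counterexample has two equally likely bins, $n=2$ and $u=1/4$. The MGF of the
deviance is then $1.5$, which exceeds the chi-square value $\sqrt2$. The MGF of $T_n$ is
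about $1.28$.

The effect on critical values is substantial. With $101$ bins and level $0.05$, the
asymptotic critical value is $124.3$, and \eqref{eq:tail} gives $140.6$ for $T_n$. The
same formula with doubled degrees of freedom gives $254.9$ for the deviance.

\section{The Akaike Criterion for Generalized Kernels}\label{sec:aic}

\citet{gvt} suggest choosing a kernel by penalizing the log-likelihood
$\ell(K)=\sum_i\log\hf(X_i)$, and they study the penalty factor numerically. The tools
above give a guarantee for a criterion of this kind.

Let $\mX\subseteq\mY$ carry the same measure, and extend $f$ by zero. In this section we
require one more property.
\begin{itemize}
\item[K3:] {\it Diagonal peak}. The envelope $K^*(y)=\sup_{x\in\mX}K(x,y)$ is
measurable, equals $K(y,y)$ for $y\in\mX$, and has a finite integral $\kappa(K)$.
\end{itemize}
By \eqref{eq:edof}, $\nu+1\le\kappa$ for every density. For a histogram, $\kappa$ is the
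number of bins. If $\mX=\mY$ and $f_K=f>0$, it equals $\E[K(X,X)/f_K(X)]$, the oracle
form of the count of \citet{mccloud}.

\begin{theom}\label{the:aic}
For each $p>1$ there are constants $c_p$ and $C_p$, depending only on $p$, with the
following property. Let $\mK$ be a finite family of kernels satisfying K1--K3, with
weights $\omega_K$ such that $\sum_Ke^{-\omega_K}\le1$. Let $\widetilde f$ be the KDE
whose kernel minimizes
\[
p\,\kappa(K)-\ell(K)+c_p\,\omega_K
\]
over $\mK$. Then, for every density $f$ and every $n\ge1$,
\begin{equation}\label{eq:aic}
\E\Delta^2(\widetilde f,f)\le C_p\min_{K\in\mK}
\Big\{\KL(f\|f_K)+\frac{\kappa(K)+\omega_K}{n}\Big\}.
\end{equation}
For $0<p<1$ there are no such constants.
\end{theom}
\begin{proof}Given in Appendix~\ref{app:aic}.\end{proof}

This is a kernel analogue of the oracle inequalities for penalized maximum likelihood
in \citet[Ch.~7]{massart}. For least squares criteria and squared error, general kernel
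families were treated by \citet{lerasle}.

\begin{remark}
Take $\omega_K=\eta\kappa(K)+\log\sum_{K'}e^{-\eta\kappa(K')}$ with $\eta>0$. Up to a
constant, the criterion is then the unweighted one with penalty factor $p+c_p\eta$, and
this factor can be any number above one. The logarithmic term is bounded when the number
of kernels with $\kappa\le k$ is at most a fixed polynomial in $k$.
\end{remark}

\section{Exact Calculations: the Gaussian Kernel}\label{sec:gauss}

Let $K(x,y)=\phi_h(y-x)$ with $y\in\R$, where $\phi_h$ is the $N(0,h^2)$ density. For
data on an interval, the degrees of freedom can be specified without knowing $f$, and
nothing is lost to first order when $f$ is positive there.

\begin{theom}\label{the:gauss}
Let $d(L,h)=L/(2\sqrt\pi\,h)+3/2$.
\begin{itemize}
\item[(i)] If $f$ is supported in an interval of length $L$, then $\nu\le d(L,h)$ for
all $h>0$. If the sample lies in an interval of length $L$, then $\hnu\le d(L,h)$.
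\item[(ii)] Let $f$ be supported in an interval of length $L$ and positive almost
everywhere on it. If $h\to0$ and $nh\to\infty$, then each of $T_n$, $U_n$, $\nu$ and
$\hnu$, divided by $d(L,h)$, tends to one in $L^1$.
\end{itemize}
\end{theom}
\begin{proof}Given in Appendix~\ref{app:gauss}.\end{proof}

By (i), we may replace $\nu$ by $d(L,h)$ in \eqref{eq:tail}. The resulting confidence
region for $f_K$ is valid for all $n$, all $h$ and all densities on the interval. In the
setting of (ii), multiplying its threshold by any fixed factor below one would drive
the coverage to zero. The same applies to a coefficient of $\hnu$ below one in
\eqref{eq:emp-tail}.

When $\mX$ is the interval, K3 holds with $\kappa=1+L/(\sqrt{2\pi}\,h)$. In the setting
of (ii) this is asymptotic to $\sqrt2\,\nu$. The range $p>1$ in Theorem~\ref{the:aic}
thus corresponds to multiplying the EDoF by a factor above $\sqrt2$. For comparison,
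\citet{gvt} report factors near $1.5$ for their two mixture densities.

Now let $f$ be the $N(0,\sigma^2)$ density. \citet{gvt} show that $\lambda_j=q^j$ with
$q=\sigma^2/(\sigma^2+h^2)$, so that $\nu=\sigma^2/h^2$. Since
$\sum_j\lambda_j^k=1/(q^{-k}-1)\le\nu/k$, letting $s\uparrow1$ in \eqref{eq:kl} gives
\[
\Pp\big(n\KL(\hf\|f_K)\ge t\big)\le e^{-t}\prod_{j\ge1}(1-q^j)^{-1}
\le\exp\Big(\frac{\pi^2\sigma^2}{6h^2}-t\Big).
\]
Here the sample range is of order $\sigma\sqrt{\log n}$. By (i), $\hnu$ is of smaller
order than $\nu$ whenever $h\sqrt{\log n}\to0$, and Theorem~\ref{the:empirical} then
gives the better bound on $U_n$. This agrees with the observation of \citet{gvt} that
the oracle calculation overstates the variability of typical Gaussian samples.

\section{Discussion}

Several counts of the parameters in a KDE have been proposed, each by analogy with
regression or parametric likelihood. Theorems~\ref{the:wilks} and~\ref{the:converse}
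single out one of them by an inferential property: $\nu$ is the least number of
chi-square degrees of freedom whose MGF bounds that of $T_n$ at all sample sizes.
Theorem~\ref{the:empirical} gives the plug-in version a similar meaning, whether or not
it is close to $\nu$.

The results have some limits. The comparison in \eqref{eq:wilks} is between MGFs, and it
does not extend to all tail probabilities: with one observation and two equally likely
bins, $T_n$ is a positive constant. The confidence regions cover $f_K$, so a region for
$f$ needs a bound on the bias. The kernel must be non-negative, and a data-driven choice
of kernel must be paid for by a union bound. Finally, Theorem~\ref{the:aic} penalizes
$\kappa$ rather than $\hnu$, and K3 excludes convolution kernels when $\mX$ is the whole
line.

\begin{thebibliography}{99}

\bibitem[Agrawal(2020)]{agrawal20}
Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy.
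\emph{IEEE Trans. Inform. Theory}, 66:6297--6302.

\bibitem[Agrawal(2022)]{agrawal22}
Agrawal, R. (2022). Finite-sample concentration of the empirical relative entropy around
its mean. arXiv:2203.00800.

\bibitem[Bhatt and Pensia(2021)]{bhatt}
Bhatt, A. and Pensia, A. (2021). Sharp concentration inequalities for the centered
relative entropy. arXiv:2109.09028.

\bibitem[Bickel and Rosenblatt(1973)]{bickel}
Bickel, P.~J. and Rosenblatt, M. (1973). On some global measures of the deviations of
density function estimates. \emph{Ann. Statist.}, 1:1071--1095.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}.
Oxford University Press.

\bibitem[Boucheron and Massart(2011)]{bm}
Boucheron, S. and Massart, P. (2011). A high-dimensional Wilks phenomenon.
\emph{Probab. Theory Related Fields}, 150:405--433.

\bibitem[Fan et~al.(2001)]{fan}
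Fan, J., Zhang, C., and Zhang, J. (2001). Generalized likelihood ratio statistics and
Wilks phenomenon. \emph{Ann. Statist.}, 29:153--193.

\bibitem[Goldfeld et~al.(2020)]{goldfeld}
Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). Convergence of
smoothed empirical measures with applications to entropy estimation.
\emph{IEEE Trans. Inform. Theory}, 66:4368--4391.

\bibitem[Guglielmini et~al.(2024)]{gvt}
Guglielmini, S., Volobouev, I., and Trindade, A.~A. (2024). The effective number of
parameters in kernel density estimation. arXiv:2406.14453.

\bibitem[Guo and Richardson(2021)]{guo}
Guo, F.~R. and Richardson, T.~S. (2021). Chernoff-type concentration of empirical
probabilities in relative entropy. \emph{IEEE Trans. Inform. Theory}, 67:549--558.

\bibitem[Han and Niles-Weed(2024)]{han}
Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures.
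arXiv:2408.09341.

\bibitem[Laurent and Massart(2000)]{laurent}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by
model selection. \emph{Ann. Statist.}, 28:1302--1338.

\bibitem[Lerasle et~al.(2015)]{lerasle}
Lerasle, M., Magalh\~aes, N., and Reynaud-Bouret, P. (2015). Optimal kernel selection
for density estimation. arXiv:1511.02112.

\bibitem[Loader(1999)]{loader}
Loader, C. (1999). \emph{Local Regression and Likelihood}. Springer.

\bibitem[Mardia et~al.(2020)]{mardia}
Mardia, J., Jiao, J., T\'anczos, E., Nowak, R.~D., and Weissman, T. (2020).
Concentration inequalities for the empirical distribution of discrete distributions:
beyond the method of types. \emph{Inf. Inference}, 9:813--850.

\bibitem[Massart(2007)]{massart}
Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

\bibitem[McCloud and Parmeter(2020)]{mccloud}
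McCloud, N. and Parmeter, C.~F. (2020). Determining the number of effective parameters
in kernel density estimation. \emph{Comput. Statist. Data Anal.}, 143:106843.

\bibitem[Spokoiny(2012)]{spokoiny}
Spokoiny, V. (2012). Parametric estimation. Finite sample theory.
\emph{Ann. Statist.}, 40:2877--2909.

\bibitem[Sreekumar et~al.(2022)]{sreekumar}
Sreekumar, S., Goldfeld, Z., and Kato, K. (2022). Limit distribution theory for
$f$-divergences. arXiv:2211.11184.

\bibitem[Stanley(1999)]{stanley}
Stanley, R.~P. (1999). \emph{Enumerative Combinatorics}, Vol.~2. Cambridge University
Press.

\bibitem[Szpankowski(1998)]{szpankowski}
Szpankowski, W. (1998). On asymptotics of certain recurrences arising in universal
coding. \emph{Probl. Inf. Transm.}, 34:142--146.

\bibitem[Wilks(1938)]{wilks}
Wilks, S.~S. (1938). The large-sample distribution of the likelihood ratio for testing
composite hypotheses. \emph{Ann. Math. Statist.}, 9:60--62.

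\bibitem[Willerton(2015)]{willerton}
Willerton, S. (2015). Spread: a measure of the size of metric spaces.
\emph{Internat. J. Comput. Geom. Appl.}, 25:207--225.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}

All integrands are non-negative, so the order of integration is immaterial. Put
$A=1-s+sB$, so that $\E A(x,X)=1$, and define $a_k$ from $A$ as $b_k$ is defined from
$B$. Expand the product that defines $a_k$. If a term contains at least one constant
factor, its factors $B$ form open chains. Each chain integrates to one, starting from
its last variable. Hence
\begin{equation}\label{eq:ak}
a_k=1-s^k+s^kb_k\le1+c_ks^k .
\end{equation}

The expectation in the lemma equals
\[
n^{-n}\sum_\sigma\E\prod_{i=1}^nA(X_{\sigma(i)},X_i),
\]
where $\sigma$ runs over all maps of $\{1,\ldots,n\}$ into itself. If $i$ is not in the
image of $\sigma$, then $X_i$ occurs only as the second argument of its own factor, and
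that factor integrates to one. Delete $i$ and repeat. The process ends at the set of
cyclic points, on which $\sigma$ is a permutation. The term for $\sigma$ is therefore the
product of $a_{|C|}$ over its cycles $C$.

Fix a set of $l$ points and a permutation of it. The maps with this cyclic part
correspond to the forests on $\{1,\ldots,n\}$ rooted at those points. By Cayley's formula
there are $ln^{n-l-1}$ of them. By the exponential formula, the sum of
$\prod_C(1+c_{|C|}s^{|C|})$ over the permutations of $l$ points is $l!\,E_l$, where
\[
\sum_{l\ge0}E_lz^l=\exp\Big(\sum_{k\ge1}\frac{(1+c_ks^k)z^k}{k}\Big)
=\frac1{1-z}\sum_{l\ge0}e_ls^lz^l .
\]
Both formulas can be found in \citet[Ch.~5]{stanley}. In particular,
$E_l=\sum_{j\le l}e_js^j$.

Write $q_l=n!/\{(n-l)!\,n^l\}$ and $q_{n+1}=0$, so that $q_l-q_{l+1}=lq_l/n$. By
\eqref{eq:ak}, the expectation is at most
\[
n^{-n}\sum_{l=1}^n\binom nl\,ln^{n-l-1}\,l!\,E_l
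=\sum_{l=0}^n(q_l-q_{l+1})E_l=\sum_{l=0}^nq_le_ls^l,
\]
with equality if $b_k=1+c_k$ for all $k$. The last inequality of the lemma holds because
$e_l\ge0$ and $q_l\le1$.\qed

\subsection{Proof of Theorem~\ref{the:wilks}}\label{app:wilks}

We apply Lemma~\ref{lem:cycle} to
\[
B(x,z)=\int\frac{K(x,y)K(z,y)}{f_K(y)}\,dy .
\]
By K2 it is non-negative, and by K1 it satisfies $\E B(x,X)=1$ for $f$-almost every $x$.
For all $i$ and $j$, including $i=j$, we have $B(X_i,X_j)=\langle1+\xi_i,1+\xi_j\rangle$
in $L^2(f_K)$. The $\xi_i$ are centered and orthogonal to the constants. The second
moment operator of $1+\xi_i$ is therefore $\Pi+\Sigma$, where $\Pi$ is the projection on
the constants and $\Pi\Sigma=0$. Independence gives
\[
b_k=\tr(\Pi+\Sigma)^k=1+\sum_j\lambda_j^k .
\]
Also $n^{-1}\sum_jB(X_j,X_i)=\int K(X_i,y)r(y)\,dy$. The lemma and \eqref{eq:spectrum}
now show that
\[
W=\prod_{i=1}^n\int K(X_i,y)\{1-s+sr(y)\}\,dy
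\]
satisfies
\[
\E W\le\exp\Big(\sum_{k\ge1}\sum_j\frac{s^k\lambda_j^k}{k}\Big)
=\prod_j(1-s\lambda_j)^{-1}\le(1-s)^{-\nu}.
\]

Each $K(X_i,\cdot)$ is a probability density, so Jensen's inequality gives
\[
\log W\ge\sum_{i=1}^n\int K(X_i,y)\log\{1-s+sr(y)\}\,dy
=n\int r\log(1-s+sr)f_K=n\int g_s(r)f_K .
\]
The last step uses $\int(r-1)f_K=0$. By Lemma~\ref{lem:scalar}, $\log W$ is at least
$(s-s^2/2)T_n$, and also at least $sn\KL(\hf\|f_K)$. The second bound proves
\eqref{eq:kl}. The first proves \eqref{eq:wilks}, because $u=s-s^2/2$ and
$(1-s)^2=1-2u$.

The tail bound follows as in \citet{laurent}. It is trivial if $\nu=0$, since then
$T_n=0$. Otherwise \eqref{eq:wilks} gives $\log\E e^{u(T_n-\nu)}\le\nu u^2/(1-2u)$, and
Markov's inequality with $u=\sqrt t/(\sqrt\nu+2\sqrt t)$ yields \eqref{eq:tail}.\qed

\subsection{Proof of Theorem~\ref{the:converse}}\label{app:converse}

We use the following fact twice. If $T\ge0$ and $\E e^{uT}\le(1-2u)^{-d/2}$ for all
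small $u>0$, then $\E T\le d$. It follows from $e^{uT}\ge1+uT$ on letting $u\to0$.

(i) Since $\psi_*\le\psi_P$, we have $\E T_n\le\nu$. For the lower bound, fix $y$ with
$0<f_K(y)<\infty$ and put $G_i=K(X_i,y)/f_K(y)$. For $M>0$, let
$G_i^M=\E[G_i\mid\min(G_i,M)]$. These variables are iid and bounded, have mean one, and
equal $G_i$ when $G_i<M$. By convexity and the conditional Jensen inequality,
\[
\E\,n\psi_*(r(y))\ge\E\,n\psi_*\Big(\frac1n\sum_iG_i^M\Big).
\]
By the central limit theorem, the variable on the right converges in distribution to
$\V(G_1^M)\chi_1^2$. Apply Fatou's lemma and let $M\to\infty$. This gives
$\liminf_n\E\,n\psi_*(r(y))\ge\V G_1$, even if the variance is infinite. Now integrate
against $f_K$ and apply Fatou's lemma again, to obtain $\liminf_n\E T_n\ge\nu$. The
statement about $d$ follows from the fact above and Theorem~\ref{the:wilks}.

(ii) Sufficiency follows from Theorem~\ref{the:wilks}. Suppose that $\psi$ satisfies the
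bound, and fix $\rho\ge0$.

First let $f$ be uniform on a circle of length one, and let $K(x,y)=k(y-x)$. Here
$k=\rho$ on an arc of small length $\epsilon$, and $k=(1-\epsilon\rho)/(1-\epsilon)$
elsewhere. Then $f_K=1$ and $\nu=\epsilon(\rho-1)^2/(1-\epsilon)$, while
$T_1(\psi)\ge\epsilon\psi(\rho)$. Since $\E T_1(\psi)\le\nu$, letting $\epsilon\to0$
gives $\psi(\rho)\le\psi_P(\rho)$.

Next let $\rho>1$. Choose a rational $q\in(0,1)$, and take a histogram with two bins,
the first of probability $p_1=q/\rho$. Here $\nu=1$. When $nq$ is an integer,
\[
\Pp(N_1=nq)\ge\frac{e^{-nI}}{n+1},\qquad
I=q\log\frac q{p_1}+(1-q)\log\frac{1-q}{1-p_1},
\]
because $nq$ is a mode of the binomial law with parameters $n$ and $q$. On this event
$T_n(\psi)\ge np_1\psi(\rho)$. The MGF is bounded in $n$, so $up_1\psi(\rho)\le I$ for
every $u<1/2$. As $q\to0$ we have $2I/p_1\to\psi_L(\rho)$. Hence
$\psi(\rho)\le\psi_L(\rho)$, and so $\psi\le\psi_*$.\qed

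\subsection{Proof of Theorem~\ref{the:empirical}}\label{app:empirical}

Write $K_i=K(X_i,\cdot)$, $w_i=K_i/\sum_jK_j$ and $\hta=\hnu+1=\sum_i\int K_iw_i$.
Deleting observation $i$, while keeping the divisor $n$, changes $r$ into
$r_i=r(1-w_i)$, which does not depend on $X_i$. We have $U_n=T_n(\psi)$, where
\[
\psi(r)=(r-1)g(r),\qquad
g(r)=\begin{cases}(r^2-1)/2,&r\le1,\\(1-r^{-2})/2,&r\ge1.\end{cases}
\]
Both $U_n$ and $\hta$ lie in $[0,n]$, so the expectations below are finite and may be
differentiated.

\medskip\noindent\emph{Step 1: the mean.}
For $0\le a\le b$ with $b>0$,
\begin{equation}\label{eq:g}
0\le g(b)-g(a)\le1-a/b .
\end{equation}
If $b\le1$, the difference is $(1-a/b)\,b(a+b)/2$. The case $a\ge1$ follows from
$g(1/r)=-g(r)$. If $a\le1\le b$, the difference is $1-(a^2+b^{-2})/2$, which is at most
$1-a/b$.

At each $y$, monotonicity and independence give
$f_K\E g(r)\ge f_K\E g(r_i)=\E K_ig(r_i)$. Hence, by \eqref{eq:g},
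\[
\E\,n(\hf-f_K)g(r)\le\sum_i\E K_i\{g(r)-g(r_i)\}\le\sum_i\E K_iw_i .
\]
Integration over $y$ gives $\E U_n\le\E\hta$.

\medskip\noindent\emph{Step 2: the effect of a deletion on $U_n$.}
Direct calculation gives
\[
\begin{array}{c|ccc}
 &\psi'(r)&\psi''(r)&r\psi'(r)^2/\psi(r)\\[2pt]\hline\\[-8pt]
r<1&\dfrac{(r-1)(3r+1)}2&3r-1&\dfrac{r(3r+1)^2}{2(r+1)}\\[12pt]
r>1&\dfrac{(r-1)(r^2+r+2)}{2r^3}&\dfrac{3-r}{r^4}&\dfrac{(r^2+r+2)^2}{2r^3(r+1)}
\end{array}
\]
Thus $|\psi'|\le1$, $|r\psi''|\le2$ and $r\psi'^2\le4\psi$. Put
\[
\alpha_i=U_n-n\int\psi(r_i)f_K=\int K_i\int_0^1\psi'\big(r(1-vw_i)\big)\,dv\,dy .
\]
Then $|\alpha_i|\le1$. The bound on $\psi''$ gives
$|\psi'(r(1-vw))-\psi'(r)|\le-2\log(1-vw)$, and
$-\int_0^1\log(1-vw)\,dv=\sum_{k\ge1}w^k/\{k(k+1)\}\le w$ for $0\le w\le1$. Therefore
\[
|\alpha_i|\le\int K_i|\psi'(r)|+2\int K_iw_i .
\]
By Jensen's inequality, the squares of the first terms sum to at most
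$n\int r\psi'(r)^2f_K\le4U_n$. The numbers $\int K_iw_i$ lie in $[0,1]$ and sum to
$\hta$. Hence
\begin{equation}\label{eq:alpha}
\Big(\sum_i\alpha_i^2\Big)^{1/2}\le2U_n^{1/2}+2\hta^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the effect of a deletion on $\hta$.}
Let $\mu_i=\sum_{j\ne i}K_j^2/\sum_{j\ne i}K_j$ and $\beta_i=\hta-\int\mu_i$. Then
$\beta_i=\int w_i(K_i-\mu_i)$. Both $K_i$ and $\mu_i$ lie between $0$ and $\max_jK_j$,
so $|\beta_i|\le\int K_i\max_jw_j\le1$. By Jensen's inequality,
\begin{equation}\label{eq:beta}
\sum_i\beta_i^2\le\int\sum_iK_i\sum_jw_j^2=\hta .
\end{equation}

\medskip\noindent\emph{Step 4: the exponential bound.}
We use the modified logarithmic Sobolev inequality \citep[Theorem~6.6]{blm}. It states
that if $Z$ is a bounded function of independent variables $X_1,\ldots,X_n$, and each
$Z_i$ is a function of the variables other than $X_i$, then
\begin{equation}\label{eq:lsi}
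\E Ze^Z-\E e^Z\log\E e^Z\le\sum_i\E\big[e^Z\{e^{Z_i-Z}-1-(Z_i-Z)\}\big].
\end{equation}
For $0<\tau<1/8$, put $a=\tau-8\tau^2$ and $b=\tau+8\tau^2$. Take $Z=aU_n-b\hta$ and
$Z_i=Z-a\alpha_i+b\beta_i$. Then $Z_i$ does not depend on $X_i$, and
$|Z-Z_i|\le a+b\le1/4$. Since $0\le a\le\tau$ and $2a+b\le3\tau$, the bounds
\eqref{eq:alpha} and \eqref{eq:beta} give
\[
\sum_i(Z-Z_i)^2\le\tau^2\big(2U_n^{1/2}+3\hta^{1/2}\big)^2\le13\tau^2(U_n+\hta).
\]
As $e^v-1-v\le0.6v^2$ for $|v|\le1/4$, the right side of \eqref{eq:lsi} is at most
$8\tau^2\E[(U_n+\hta)e^Z]$.

Let $\Lambda(\tau)=\log\E e^Z$. Because
$\tau\,\partial Z/\partial\tau=Z-8\tau^2(U_n+\hta)$, we have shown that
$\tau\Lambda'(\tau)-\Lambda(\tau)\le0$. Thus $\Lambda(\tau)/\tau$ is non-increasing. Its
limit at zero is $\E U_n-\E\hta$, which is at most zero by Step~1. Hence
$\Lambda(\tau)\le0$. With $\tau=\epsilon/8$ this is \eqref{eq:emp-mgf}, and
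\eqref{eq:emp-tail} follows by Markov's inequality.\qed

\subsection{Proof of Theorem~\ref{the:aic}}\label{app:aic}

Steps 1--3 concern a single kernel. Put $Z_0=\ell(K)-\sum_i\log f(X_i)$, and note that
$\kappa\ge1$. If $B(x,z)\le B^*(z)$ in Lemma~\ref{lem:cycle}, then $b_k\le\E B^*(X)$ for
every $k$. To see this, bound the factor $B(X_k,X_1)$ by $B^*(X_1)$ and integrate out
the remaining chain.

\medskip\noindent\emph{Step 1: an upper bound for the likelihood.}
Take $B(x,z)=K(x,z)/f(z)+\int_{\{f=0\}}K(x,y)\,dy$. It satisfies $\E B(x,X)=1$ and
$b_k\le1+\kappa$. Since $v^s\le1-s+sv$ for $v\ge0$, the lemma gives
\begin{equation}\label{eq:Z0}
\E e^{sZ_0}\le(1-s)^{-\kappa},\qquad0<s<1 .
\end{equation}

\medskip\noindent\emph{Step 2: a bound that includes the loss.}
We show that
\begin{equation}\label{eq:Y}
Y=Z_0+\frac n{32}\Delta^2(\hf,f)\qquad\text{satisfies}\qquad\E e^{Y/80}\le2^\kappa .
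\end{equation}
Put $\delta=\Delta^2(f_K,f)$ and $g=(f+f_K)/2$, and define
\[
a(x,z)=\frac{K(x,z)-f_K(z)}{g(z)},\qquad
v(x)=\E a(x,X)=\int\{K(x,\cdot)-f_K\}(f/g-1).
\]
We have $a\ge-2$ and $|f/g-1|\le1$. It follows that $|v|\le2$, $\E v(X)=0$ and
$\E v(X)^2\le\int(f/g-1)^2f_K\le\delta$. Let $\bar a_i=n^{-1}\sum_ja(X_j,X_i)$ and
$\bar v=n^{-1}\sum_jv(X_j)$, and put
\[
Z_1=\sum_i\log\frac{g(X_i)}{f(X_i)}+\frac{n\delta}{16},\qquad
Z_2=\sum_i\log\Big(1+\frac{\bar a_i-\bar v}8\Big),\qquad
Z_3=n\bar v_+-\frac{n\delta}{32}.
\]

Each of these has a bounded exponential moment. First,
$H^2(f,g)\ge\Delta^2(f,g)/4\ge\delta/16$, so $\int\sqrt{fg}\le1-\delta/32$ and
$\E e^{Z_1/2}\le1$.

Second, $B(x,z)=1+\{a(x,z)-v(x)\}/4$ is non-negative and satisfies $\E B(x,X)=1$. It is
bounded by $B^*=3/2+K^*/(4g)$, and $\E B^*(X)\le3/2+\kappa/2\le1+\kappa$.
Lemma~\ref{lem:cycle} with $s=1/2$ gives $\E e^{Z_2}\le2^\kappa$. Non-negativity of $B$
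also shows that $1+(\bar a_i-\bar v)/8\ge1/2$.

Third, $e^w\le1+w+w^2$ for $|w|\le1$, so $\E e^{n\bar v/32}\le e^{n\delta/32^2}$. Since
$e^{w_+}\le1+e^w$, we obtain $\E e^{Z_3/32}\le2$.

At the point $X_i$, concavity of the logarithm and Bernoulli's inequality give
\[
\frac12\log\frac{\hf}f\le\log\frac{f+\hf}{2f}
=\log\frac gf+\log\Big(1+\frac{\bar a_i}2\Big)
\le\log\frac gf+4\log\Big(1+\frac{\bar a_i}8\Big).
\]
The last term is at most $4\log\{1+(\bar a_i-\bar v)/8\}+\bar v_+$, because the
logarithm has slope at most $2$ on $[1/2,\infty)$. Summing over $i$ yields
$Z_0+n\delta/16\le2Z_1+8Z_2+2Z_3$. By \eqref{eq:metric},
$n\Delta^2(\hf,f)\le2n\delta+2T_n$. Since $T_n\ge0$, we conclude that
\[
Y\le4\,(Z_1/2)+8Z_2+64\,(Z_3/32)+4\,(3T_n/8).
\]
Theorem~\ref{the:wilks} gives $\E e^{3T_n/8}\le2^\nu\le2^\kappa$. The four coefficients
sum to $80$, so \eqref{eq:Y} follows from convexity of the exponential.

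\medskip\noindent\emph{Step 3: a lower bound for the likelihood.}
Let $X_0$ be a further independent observation. Given $X_1=y$, property K3 gives
$n\hf(y)\ge K(X_0,y)+\sum_{j\ge2}K(X_j,y)$. By exchangeability,
\[
\E\Big[\frac{f_K(y)}{\hf(y)}\,\Big|\,X_1=y\Big]
\le n\,\E\frac{K(X_0,y)}{K(X_0,y)+\sum_{j\ge2}K(X_j,y)}\le1 .
\]
Since $\log(f/\hf)\le\log(f/f_K)+f_K/\hf-1$, it follows that
\begin{equation}\label{eq:lower}
-\E Z_0\le n\KL(f\|f_K).
\end{equation}

\medskip\noindent\emph{Step 4: selection.}
Given $p>1$, choose $s\in(0,1/80]$ and $\epsilon\in(0,1)$ so small that
$-\log(1-s)+80\epsilon s\log2\le sp$. By \eqref{eq:Z0}, \eqref{eq:Y} and H\"older's
inequality, the variable
\[
Z(K)=(1-\epsilon)Z_0+\epsilon Y=Z_0+\frac{\epsilon n}{32}\Delta^2(\hf,f)
\]
satisfies $\E e^{sZ(K)}\le e^{sp\kappa(K)}$. Put $c_p=1/s$ and
$\zeta=\max_K\{Z(K)-p\kappa(K)-c_p\omega_K\}$. Then
$\E e^{s\zeta}\le\sum_Ke^{-\omega_K}\le1$, so $\E\zeta\le0$. Take any $K\in\mK$ with
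$\KL(f\|f_K)<\infty$; if there is none, \eqref{eq:aic} is trivial. The selected kernel
minimizes the criterion, and therefore
\[
\frac{\epsilon n}{32}\Delta^2(\widetilde f,f)\le\zeta-Z_0(K)+p\kappa(K)+c_p\omega_K .
\]
Taking expectations and using \eqref{eq:lower} proves \eqref{eq:aic}.

\medskip\noindent\emph{Step 5: failure for $p<1$.}
Let $f$ be uniform on $[0,1]$, and fix $0<\epsilon<1-p$. Let $K_0=1$, and let $K_1$ be
$1-\epsilon$ plus $\epsilon$ times the histogram kernel with $n$ equal bins. Give both
kernels the weight $\log2$. The right side of \eqref{eq:aic} is then $O(1/n)$. We have
$\ell(K_0)=0$ and $\kappa(K_1)-\kappa(K_0)=\epsilon(n-1)$.

Any two bin counts converge jointly to independent copies of a Poisson variable $N$ with
mean one, and all their moments stay bounded. By Chebyshev's inequality, in probability,
\[
\frac{\ell(K_1)}n=\frac1n\sum_jN_j\log\{1+\epsilon(N_j-1)\}
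\to\E\log(1+\epsilon N)\ge\epsilon-\epsilon^2>p\epsilon .
\]
Thus $K_1$ is selected with probability tending to one. Its loss $\Delta^2(\hf,f)$ is at
least $\epsilon^2$ times the fraction of empty bins, and that fraction tends to $1/e$.
This contradicts \eqref{eq:aic}.\qed

\subsection{Proof of Theorem~\ref{the:gauss}}\label{app:gauss}

(i) Let $F$ be any probability measure on an interval $J$ of length $L$. Taking $F$ to be
the law of $X$, or the empirical measure, covers both claims. Let $A$ denote convolution
with $\phi_{h/\sqrt2}$, and put $v=AF$ and $w=v/Av$. Since
$\phi_h^2=\phi_{h/\sqrt2}/(2\sqrt\pi\,h)$ and $Av=\phi_h*F$, the EDoF of $F$ is
\[
\frac1{2\sqrt\pi\,h}\int w-1 .
\]
The ratio $\phi_{h/\sqrt2}(z)/\phi_h(z)$ equals $\sqrt2\exp\{-z^2/(2h^2)\}$, so
\begin{equation}\label{eq:w}
0\le w(y)\le\sqrt2\exp\{-\mathrm{dist}(y,J)^2/(2h^2)\}.
\end{equation}

The next step parallels the comparison of spread with magnitude in \citet{willerton}.
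Inner products are in $L^2(\R)$. By symmetry and the inequality $2ab\le a^2+b^2$,
\[
\langle w,Aw\rangle=\iint\frac{\phi_{h/\sqrt2}(y-z)v(y)v(z)}{Av(y)\,Av(z)}\,dy\,dz
\le\iint\frac{\phi_{h/\sqrt2}(y-z)v(y)v(z)}{\{Av(y)\}^2}\,dy\,dz=\int w .
\]
The operator $A$ is positive semi-definite, and $\langle1_J,A1_J\rangle\le L$. Hence
\[
0\le\langle w-1_J,A(w-1_J)\rangle\le\int w-2\langle w,A1_J\rangle+L,
\]
which rearranges to $\int w\le L+2\int w(1-A1_J)$. Integrating the two normal tails
gives $\int_J(1-A1_J)\le h/\sqrt\pi$. By \eqref{eq:w}, $w\le\sqrt2$ on $J$ and
$\int_{J^c}w\le2\sqrt\pi\,h$. Therefore
\[
\int w\le L+2\sqrt2\,h/\sqrt\pi+4\sqrt\pi\,h .
\]
The EDoF is thus at most $L/(2\sqrt\pi\,h)+1+\sqrt2/\pi$, which is less than $d(L,h)$.

(ii) Write $d=d(L,h)$, which tends to infinity. At almost every $y\in J$,
\[
f_K(y)\to f(y)>0,\qquad h\,\V\phi_h(y-X)\to\frac{f(y)}{2\sqrt\pi}.
\]
The summands $\phi_h(y-X_i)$ are bounded by $1/h$ and $nh\to\infty$, so Lindeberg's
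theorem applies. It shows that $r(y)\to1$ in probability, and that $nh$ times the
integrand in \eqref{eq:U} converges in distribution to $\chi_1^2/(2\sqrt\pi)$. Two
applications of Fatou's lemma give $\liminf\E U_n/d\ge1$.

By (i) and \eqref{eq:tail}, $\E(T_n/d-1)_+\to0$. Now let $V$ be any of $U_n$, $T_n$,
$\nu$ and $\hnu$. Since $U_n\le T_n$, and $\nu$ and $\hnu$ are at most $d$, we have
$\E(V/d-1)_+\to0$. Since $\E U_n\le\E T_n\le\nu$ and $\E U_n\le\E\hnu+1$, we also have
$\liminf\E V/d\ge1$. Therefore
\[
\E|V/d-1|=2\,\E(V/d-1)_+-\E(V/d-1)\to0 ,
\]
as claimed.\qed

\end{document}
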